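# Which Wasserstein Stress Tests Can Be Undone? A Classification of Reversible Moment Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein stress test replaces a distribution by the closest one in which given statistics have prescribed means. We ask when the test can be undone by projecting back onto the original means. We answer this for all continuous statistics of at most quadratic growth, in any dimension and with any number of constraints. The test is reversible exactly when its cost depends on the data only through the original means. This happens exactly when the statistics split into orthogonal blocks of two kinds: quadratic polynomials whose Hessians form a Jordan algebra, and squared distances to convex sets. We obtain a converse to Gelbrich's formula and a closed form for reversible tests. We also determine when the Wasserstein and entropic projections coincide. Coincidence at a single population with a density and full support already forces reversibility.

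## 1 Introduction

Laurindo Monteiro and Loubes (2026) probe a black-box model by moving the test distribution $Q$ to its Wasserstein projection onto a constraint $\int\Phi\,dP=t$. They read the result as a counterfactual population, and compare it with the entropic projection of Bachoc et al. (2023), which reweights individuals instead of moving them.

One would expect that restoring the statistic restores the population. For the entropic projection this is true for every $\Phi$, since an exponential tilt is cancelled by the opposite tilt. For the Wasserstein projection it can fail badly. Take two centered, uncorrelated features, raise the mean of their product, and then set it back to zero. Both features come back inflated, by a factor that can be arbitrarily large (Example 1).

So for which statistics can the stress be undone? And when do the two projections give the same population? The two questions turn out to have a common answer.

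**Contributions.** First, we classify the reversible statistics without assuming any differentiability (Theorem 2). They are exactly the statistics for which the cost of a stress can be computed from summary values, as Gelbrich's formula does for means and covariances. Second, we give the projection and its cost in closed form for the whole class (Proposition 5). Finally, we characterize the populations at which the two projections agree (Theorem 6). For a smooth positive density, the stressed features must be Gaussian and independent of the others (Corollary 7).

## 2 Related work

**Moment constraints in Wasserstein space.** The distance from $Q$ to the laws with a given mean and nondegenerate covariance depends only on the corresponding moments of $Q$ (Gelbrich, 1990). This fact is widely used in distributionally robust optimization (Kuhn et al., 2019). The geometry of such constraint sets is studied by Carlen and Gangbo (2003) and Chaintron and Lacker (2025). We determine all statistics with this property. The duality we use is standard (Blanchet and Murthy, 2019; Laurindo Monteiro and Loubes, 2026).

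**Closure under squared gradients.** The closest results concern condition (e) of Theorem 2.

- Peyré (2025, Proposition 16.32) shows that one statistic has closed dynamics under Wasserstein gradient flows exactly when it solves an eikonal equation. This is condition (e) for a single constraint.
- Ocone (1981) used closure under $\phi\mapsto\|\nabla\phi\|^2$ to prove that the smooth functions in a finite-dimensional estimation algebra have degree at most two.
- Mendes and Radeschi (2020) connect this product to Jordan algebras for the quadratic invariants of singular Riemannian foliations.
- Zarantonello (1971) and Bauschke, Bui and Wang (2018) study the equation $\|\nabla\phi\|^2=2\phi$ and sums of projections onto convex sets.

The degree bound for smooth functions and the link with Jordan algebras are therefore not ours. What we add is the equivalence with reversibility and the full classification, in which non-polynomial blocks appear.

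**Transport families and exponential families.** Ferguson (1962) determined the one-parameter exponential families on the line that are location or scale families. Li and Zhao (2023) observed that Fisher-efficient and Wasserstein-efficient statistics coincide in the Gaussian model. Nishimori and Matsuda (2025) and García Trillos, Jaffe and Sen (2025) study transport analogues of exponential families. Theorem 6 treats arbitrary vector statistics and needs only one base population. Its proof borrows the $\Gamma$-calculus of Bakry and Émery (1985).

## 3 Methodology

Let $\mathcal P_2$ be the probability measures on $\mathbb R^d$ with finite second moment. Let $\Phi:\mathbb R^d\to\mathbb R^k$ be continuous, with $\|\Phi(x)\|\le K(1+\|x\|^2)$. Assume that $1,\Phi_1,\dots,\Phi_k$ are linearly independent, and call their span $V$. Put $m(P)=\int\Phi\,dP$ and $M=m(\mathcal P_2)$. For $t\in M$, the **cost** is

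$$c(Q,t)=\inf\{\mathcal W_2^2(P,Q): P\in\mathcal P_2,\ m(P)=t\},$$

and $\mathrm{Pr}_t(Q)$ is the set of minimizers. We call any $P\in\mathrm{Pr}_t(Q)$ a **stress** of $Q$. It is **reversible** if $Q\in\mathrm{Pr}_{m(Q)}(P)$.

For $\phi\in V$, set

$$\phi^c(y)=\inf_x\left\{\tfrac12\|x-y\|^2-\phi(x)\right\},\tag{1}$$

and let $T_\phi(y)$ be a Borel choice of minimizer when one exists. For small $\phi$, the measure $(T_\phi)_\#Q$ is a stress of $Q$ (Appendix A.1). The map $T_\lambda$ of Laurindo Monteiro and Loubes is $T_\phi$ with $\phi=\lambda^\top\Phi/2$.

**Example 1.** Let $d=2$, $\Phi(x)=x_1x_2$, $m(Q)=0$ and $\phi=\lambda\Phi$ with $0<|\lambda|<1$. If $B$ swaps the two coordinates, then $T_\phi=(I-\lambda B)^{-1}$, so

$$T_{-\phi}\circ T_\phi=(1-\lambda^2)^{-1}I .$$

This dilation preserves the constraint $m=0$. It therefore describes the unique projection of the stressed population back onto the original value. For $\lambda=1/2$, the round trip enlarges both features of every individual by a third.

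**Notation.** We write $\Gamma(f,g)=\nabla f^\top\nabla g$ and $\Gamma(f)=\|\nabla f\|^2$. Two spaces of functions are **orthogonal** if $\Gamma(f,g)\equiv0$ for all $f$ in one and $g$ in the other. For a nonempty closed convex set $C$, the nearest-point map is $p_C$, and $q_C=\frac12\operatorname{dist}(\cdot,C)^2$. Thus $\nabla q_C=\mathrm{id}-p_C$. The Moreau envelope is

$$H_s\phi(y)=\inf_x\{\phi(x)+\|x-y\|^2/2s\}.$$

For $\phi=\lambda_0+\lambda^\top\Phi$ we write $\phi[t]=\lambda_0+\lambda^\top t$. A point $t\in M$ is interior exactly when $\phi[t]>0$ for every nonzero $\phi\ge0$ in $V$. In particular, $m(Q)$ is interior when $Q$ has full support.

## 4 Theoretical analysis

All proofs are in Appendix A.

### 4.1 Classification theorem

A **quadratic block** is a space

$$\left\{\tfrac12(x-a)^\top A(x-a)+w^\top x+\beta:\ A\in J,\ w\in W,\ \beta\in\mathbb R\right\}.$$

Here $a\in\mathbb R^d$, $J$ is a linear space of symmetric matrices closed under squaring (a Jordan algebra), and $W$ is a subspace of $\mathbb R^d$ with $JW\subset W$. We allow $J$ and $W$ to be zero.

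A **distance block** is a space

$$\{\alpha\,q_C(x)+w^\top x+\beta:\ w\in W,\ \alpha,\beta\in\mathbb R\}.$$

Here $C$ is a nonempty closed convex set that is not an affine subspace, and $W$ is a subspace orthogonal to $C-C$.

**Theorem 2.** *The following are equivalent.*

- **(a)** *For every $t\in M$, the cost $c(Q,t)$ depends on $Q\in\mathcal P_2$ only through $m(Q)$.*
- **(b)** *Every stress of every $Q\in\mathcal P_2$ is reversible.*
- **(c)** *Every stress of every empirical measure is reversible.*
- **(d)** *For some $Q\in\mathcal P_2$ with full support, every stress with $t$ near $m(Q)$ is reversible.*
- **(e)** *$\Phi$ is $C^1$, and $\Gamma(\Phi_i,\Phi_j)\in V$ for all $i,j$.*
- **(f)** *$V=V_0+V_1+\dots+V_\ell$ for a quadratic block $V_0$ and $\ell\ge0$ distance blocks $V_1,\dots,V_\ell$, all pairwise orthogonal.*

We then call $\Phi$ **reversible**.

**Remark 3** (Moment closure). Along the Wasserstein gradient flow of $P\mapsto g(m(P))$, the moments obey $\dot m=-\Lambda(P)\nabla g(m)$, where $\Lambda_{ij}(P)=\int\Gamma(\Phi_i,\Phi_j)\,dP$. By linear algebra, $\Lambda(P)$ is a function of $m(P)$ on finitely supported measures exactly when (e) holds. So (f) also lists all $C^1$ vector statistics with exact moment closure. No growth assumption is needed here, since (e) implies that $(1+\|\Phi\|^2)^{1/4}$ has bounded gradient.

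**Corollary 4.** *Let $\Phi$ be reversible.*

1. *Every element of $V$ that is bounded below is convex and attains its minimum. Every Lipschitz element is affine.*
2. *If $\Phi$ is $C^2$, then $V$ is a single quadratic block.*
3. *We have $k\le d(d+3)/2$. For $d\ge2$, equality holds only when $V$ consists of all polynomials of degree at most two.*

### 4.2 Practical computations

Let $V$ be as in (f), with data $(a,J,W_0)$ for $V_0$ and $(C_i,W_i)$ for $i\ge1$. Write $q_i=q_{C_i}$. Let $\Pi$ be the orthogonal projection onto the sum of the ranges of the matrices in $J$. Let $\pi_i$ and $\pi_J$ be the orthogonal projections onto $W_i$ and $J$, the latter for the trace inner product.

For $X\sim Q$ and $i\ge1$, define

$$\mu_0=\pi_0\,\mathbb E(X-a),\qquad \Sigma=\pi_J\,\mathbb E\big[(X-a-\mu_0)(X-a-\mu_0)^\top\big],$$

$$\mu_i=\pi_i\,\mathbb E\nabla q_i(X),\qquad \sigma_i^2=\mathbb E\|\nabla q_i(X)-\mu_i\|^2 .$$

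These parameters and $m(Q)$ determine each other. Primes denote the parameters that correspond to the target $t$.

**Proposition 5.** *Let $\Phi$ be reversible, and let $m(Q)$ and $t$ be interior points of $M$. Then $\sigma_i,\sigma_i'>0$, and $\Sigma,\Sigma'$ are positive definite on the range of $\Pi$. On that range put $G=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$, and extend it by zero. The unique element of $\mathrm{Pr}_t(Q)$ is $T_\#Q$, where*

$$T(y)=y+\sum_{i\ge0}(\mu_i'-\mu_i)+(G-\Pi)(y-a-\mu_0)+\sum_{i\ge1}\Big(\frac{\sigma_i'}{\sigma_i}-1\Big)(\nabla q_i(y)-\mu_i).$$

*Its cost is*

$$c(Q,t)=\sum_{i\ge0}\|\mu_i'-\mu_i\|^2+\sum_{i\ge1}(\sigma_i'-\sigma_i)^2+\operatorname{tr}\Big(\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\Big).$$

Gelbrich's formula is the case where $J$ contains all symmetric matrices and $W_0=\mathbb R^d$. By Theorem 2, there is no formula of this kind outside the class (f).

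### 4.3 Agreement with the entropic projection

Let $Q$ be absolutely continuous, with full support and moments of all orders. Assume $\int\exp(\varepsilon\|\Phi\|)\,dQ<\infty$ for some $\varepsilon>0$. For $t$ near $t_0=m(Q)$ there is a unique $v_t\in V$ such that $Q_t=\exp(v_t)Q$ is a probability measure with $m(Q_t)=t$. The map $t\mapsto v_t$ is analytic, and $Q_t$ is the Kullback–Leibler projection of $Q$ onto the constraint (Csiszár, 1975).

**Theorem 6.** *The following are equivalent.*

- **(i)** *$Q_t\in\mathrm{Pr}_t(Q)$ for all $t$ near $t_0$.*
- **(ii)** *$\Phi$ is reversible, and there is a linear map $\mathcal L:V\to V$ such that*

$$\int\Gamma(f,\phi)\,dQ=\int f\,\mathcal L\phi\,dQ\qquad\text{for all }\phi\in V,\ f\in C_c^\infty(\mathbb R^d).\tag{2}$$

Condition (i) involves only projections that start from $Q$. Nevertheless, it forces the stresses of every other distribution to be reversible.

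**Corollary 7** (Gaussian case). *Suppose also that $Q$ has a positive $C^1$ density $\rho$. Then (i) holds if and only if $V$ is a single quadratic block and*

$$\rho(x)=\exp\!\big(-v(x)-\tfrac12x^\top Sx\big)\,h(x).$$

*Here $v\in V$, the matrix $S$ is symmetric with range in $W_0\cap\ker\Pi$, and $h$ is invariant under translations by $E_0=\operatorname{ran}\Pi+W_0$. In particular, the component of $X\sim Q$ in $E_0$ is Gaussian and independent of its component in $E_0^\perp$.*

**Remark 8.** The regularity of $\rho$ matters. For $\Phi=\|x\|^2$, the two projections agree at every density proportional to $\|x\|^\alpha\exp(-\|x\|^2)$ with $\alpha>-d$, since both rescale the data.

## 5 Choosing constraints for a stress test

Theorem 2 and Corollary 4 settle the constraints proposed by Laurindo Monteiro and Loubes.

| Statistics | Reversible | Smallest repair |
|---|---|---|
| Feature means, or image brightness | yes | |
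| $\Vert x\Vert^2$, or $(x_1^2,\dots,x_k^2)$, or $(x_j,x_j^2)$ | yes | |
| Contrast (pixel variance), with or without brightness | yes | |
| $x_1x_2$, or $(x_1,x_2,x_1x_2)$ | no | add $x_1^2+x_2^2$ |
| A model score that is Lipschitz and non-affine, or bounded and non-constant | no | none exists |

Distance blocks supply new reversible tests. One can stress the mean squared distance to any convex region, such as a box of admissible feature values. One can also stress the two semivariances $\min(x_j-b,0)^2$ and $\max(x_j-b,0)^2$ about a threshold $b$, separately or together. More generally, a closed convex cone and its polar give orthogonal blocks, by Moreau's decomposition.

## 6 Conclusion

**Discussion.** Reversibility and the existence of a Gelbrich formula single out the same explicit class of statistics. Agreement with entropic reweighting, in the setting of Theorem 6, is possible only inside that class. Outside it, some datasets are changed by a round trip that restores every constrained statistic.

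**Limitations.** We work on all of $\mathbb R^d$, where the closed forms of Laurindo Monteiro and Loubes are computed. Their general setting is a compact domain, and our classification does not cover that case or the clipping of pixel values. Theorem 6 concerns populations with a density.

**Future work.** It would be useful to classify reversible statistics for $\mathcal W_p$ with $p\neq2$ and on curved feature spaces, and to describe the drift caused by many irreversible round trips.

## Appendix A. Proofs and additional results

We use the following standard facts.

- In a finite-dimensional space of functions, pointwise convergence and pointwise boundedness are equivalent to their norm versions.
- Call $f$ semiconcave if $f-K\|\cdot\|^2$ is concave for some $K$. If $f$ and $-f$ are both semiconcave, then $f$ has a Lipschitz gradient (Cannarsa and Sinestrari, 2004, Section 3.3).
- A continuous function with a global subgradient at each point of a dense set is convex. Indeed, it agrees with its biconjugate on that set.

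### A.1 Duality and envelopes

**Lemma 9.** *Let $Q\in\mathcal P_2$ and $t\in M$. For every $\phi\in V$,*

$$\tfrac12c(Q,t)\ge\phi[t]+\int\phi^c\,dQ .\tag{3}$$

*Call $\phi$ a multiplier if equality holds.*

1. *If $t$ is interior, then $\lambda^\top\Phi$ is a multiplier for every subgradient $\lambda$ of $\frac12c(Q,\cdot)$ at $t$, and such a subgradient exists.*
2. *If $\phi$ is a multiplier and $P\in\mathrm{Pr}_t(Q)$, every optimal coupling of $(P,Q)$ is concentrated on pairs $(x,y)$ with $y\in\partial(\frac12\|\cdot\|^2-\phi)(x)$.*
3. *If $P=(T_\phi)_\#Q\in\mathcal P_2$, then $P\in\mathrm{Pr}_{m(P)}(Q)$ and the coupling given by $T_\phi$ is optimal. If the minimizers in (1) are unique, $P$ is the only element of $\mathrm{Pr}_{m(P)}(Q)$.*

*Proof.* Integrate $\frac12\|x-y\|^2\ge\phi(x)+\phi^c(y)$ against a coupling. This gives (3). The pointwise inequality is an equality exactly when $x$ is a minimizer in (1), which is the subgradient condition in part 2. Parts 2 and 3 follow.

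For part 1, the function $c(Q,\cdot)$ is finite and convex on $M$, so it has a subgradient at each interior point. With $\phi=\lambda^\top\Phi$, every $P'\in\mathcal P_2$ satisfies

$$\tfrac12\mathcal W_2^2(P',Q)-\int\phi\,dP'\ge\tfrac12c(Q,t)-\phi[t].$$

Fix a dense sequence $(x_j)$. Let $P'$ be the image of $Q$ under the map that sends $y$ to the best competitor in (1) among $y,x_1,\dots,x_n$. Monotone convergence as $n\to\infty$ gives the reverse of (3). ∎

Suppose $|\phi|\le\varepsilon(1+\|\cdot\|^2)$ with $\varepsilon\le1/16$. Then minimizers in (1) exist, and comparison with $x=y$ gives

$$\|T_\phi(y)-y\|^2\le8\varepsilon(1+\|y\|^2).\tag{4}$$

So $(T_\phi)_\#Q$ is a stress of $Q$ for small $\phi$. Since $m$ is $\mathcal W_2$-continuous, its moments tend to $m(Q)$ as $\phi\to0$.

**Lemma 10.**

1. *Suppose that for each $\phi\in V$ we have $H_s\phi\in V$ for all small $s$. Then all elements of $V$ have Lipschitz gradients, and (e) holds.*
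2. *Suppose (e) holds. Then $H_s\phi\in V$ whenever $\phi\in V$ and $H_s\phi$ is finite everywhere. In particular, part 1 applies.*

*Proof.* (1) The envelopes are semiconcave, and $H_s\phi\to\phi$ pointwise as $s\to0$. So the semiconcave elements form a dense convex subset of the finite-dimensional space $V$. Such a subset is all of $V$, and hence every element has a Lipschitz gradient. If $L=\operatorname{Lip}(\nabla\phi)$ and $sL<1$, Taylor's inequality gives

$$\frac{\Gamma(\phi)}{2(1+sL)}\le\frac{\phi-H_s\phi}{s}\le\frac{\Gamma(\phi)}{2(1-sL)} .$$

Letting $s\to0$ shows that $\Gamma(\phi)\in V$. Polarization gives (e).

(2) Solve the ordinary differential equation $\dot u_r=-\frac12\Gamma(u_r)$, $u_0=\phi$, in $V$, on its maximal interval $[0,r^*)$. For a $C^1$ path $\gamma$,

$$\frac d{dr}u_r(\gamma_r)=\tfrac12\|\dot\gamma_r\|^2-\tfrac12\|\dot\gamma_r-\nabla u_r(\gamma_r)\|^2 .$$

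Straight paths give $u_r\le H_r\phi$.

Since $\Gamma(u_r)\in V$, the field $\nabla u_r$ has linear growth. By Peano's theorem, $\dot\gamma=\nabla u(\gamma)$ can be solved backwards to time $0$ from any endpoint $\gamma_r=y$. Along such a path,

$$u_r(y)=\phi(\gamma_0)+\tfrac12\int_0^r\|\dot\gamma\|^2\ge H_r\phi(y).$$

Thus $u_r=H_r\phi$ for $r<r^*$. If $r^*\le s$, then $H_s\phi\le u_r\le\phi$ would keep $u_r$ bounded in $V$, contradicting maximality. So $r^*>s$. ∎

### A.2 Proof of Theorem 2: equivalence of (a) to (e)

**(a) ⇒ (b).** Let $P\in\mathrm{Pr}_t(Q)$ and $m(Q')=m(Q)$. Then

$$\mathcal W_2^2(P,Q')\ge c(Q',t)=c(Q,t)=\mathcal W_2^2(P,Q).$$

Clearly (b) implies (c) and (d).

**(c) or (d) ⇒ (e).** Fix a small $\phi\in V$. We claim that there are $\psi\in V$ and a dense set $Y$ such that

$$T_\phi(y)\in\partial\big(\tfrac12\|\cdot\|^2-\psi\big)(y)\qquad\text{for all }y\in Y.\tag{5}$$

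Under (d), put $P=(T_\phi)_\#Q$. Then $Q\in\mathrm{Pr}_{m(Q)}(P)$, and $m(Q)$ is interior. Lemma 9, with the roles of $P$ and $Q$ exchanged, gives (5) for $Q$-almost every $y$.

Under (c), let $Y=\{y_1,y_2,\dots\}$ be dense, and let $Q_n$ be uniform on the first $n$ points. For large $n$, evaluation at these points is injective on $V$, and $m(Q_n)$ is interior. By the same argument, the set $K_n$ of those $\psi\in V$ with $\psi(y_1)=0$ that satisfy (5) at $y_1,\dots,y_n$ is nonempty. It is closed. It is also bounded, because (5) at $y_1$ and at $y_j$ bounds $\psi(y_j)$ from both sides. The sets $K_n$ decrease, so they have a common element. This proves the claim.

By (5), the function $\frac12\|\cdot\|^2-\psi$ is convex. The function $\frac12\|\cdot\|^2-\phi^c$ is finite and convex, and it also has subgradient $T_\phi(y)$ at $y$. Subdifferentials have closed graphs, and $T_\phi$ is locally bounded by (4). So the two functions share a subgradient at every point, and therefore differ by a constant.

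Hence $\phi^c\in V$ for all small $\phi$. Since $H_s\phi=s^{-1}(-s\phi)^c$, Lemma 10 gives (e).

**(e) ⇒ (a).** First let $t$ be interior, with multiplier $\phi$. Then $\phi^c$ is finite at some point. So for $0<r<1$ the function $(r\phi)^c$ is finite everywhere, and $(r\phi)^c\ge r\phi^c$. Letting $r\uparrow1$ gives

$$\tfrac12c(Q,t)=\sup\Big\{\psi[t]+\int\psi^c\,dQ:\ \psi\in V,\ \psi^c\text{ finite everywhere}\Big\}.$$

Each such $\psi^c=H_1(-\psi)$ lies in $V$ by Lemma 10. The right side therefore depends only on $m(Q)$ and $t$.

Now let $t\in M$ be arbitrary. Take $m(Q)=m(Q')$, $m(P')=t$ and $\varepsilon>0$. Put $P_0'=Q'$. For $n\ge1$, let $P_n'$ be a mixture of $P'$ with a standard Gaussian. Choose positive Gaussian weights that tend to zero so fast that

$$\sum_{n\ge0}\mathcal W_2(P_n',P_{n+1}')\le\mathcal W_2(Q',P')+\varepsilon .$$

Each $m(P_n')$ with $n\geq1$ is interior. Starting from $P_0=Q$, the interior case lets us choose successively $P_{n+1}$ with $m(P_{n+1})=m(P'_{n+1})$ and

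$$\mathcal W_2(P_n,P_{n+1})\le\mathcal W_2(P_n',P'_{n+1})+2^{-n}\varepsilon .$$

By completeness, $P_n$ converges to some $P$ with $m(P)=t$ and $\mathcal W_2(Q,P)\le\mathcal W_2(Q',P')+3\varepsilon$. Hence $c(Q,t)\le c(Q',t)$, and symmetry gives equality. ∎

### A.3 Proof of Theorem 2: equivalence of (e) and (f)

**(f) ⇒ (e).** A quadratic block is closed under $\Gamma$, as one sees by expanding $\|A(x-a)+w\|^2$. A distance block is closed because $\Gamma(q_C)=2q_C$ and because $w^\top\nabla q_C(x)$ equals $w^\top x$ up to a constant. Products between different blocks vanish.

For the converse, assume (e). By Lemma 10, all elements of $V$ have Lipschitz gradients.

**Lemma 11.** *If $\phi\in V$ satisfies $\phi\ge-K(1+\|\cdot\|)$, then $\phi$ is convex. In particular, Lipschitz elements of $V$ are affine.*

*Proof.* Fix $s>0$. The envelope $u=H_s\phi$ is finite, so it lies in $V$ and is $C^1$. The infimum defining $u(y)$ is attained, and any minimizer $x$ satisfies

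$$x=y-s\nabla u(y),\qquad y=x+s\nabla\phi(x).$$

Thus the continuous map $\mathrm{id}-s\nabla u$ has a continuous left inverse. It is therefore injective with closed image. The image is open by invariance of domain, so the map is onto.

Every $x$ is then a minimizer for some $y$, which means that $s\phi+\frac12\|\cdot\|^2$ has a subgradient everywhere. So $\phi+\|\cdot\|^2/2s$ is convex. Let $s\to\infty$. ∎

**Lemma 12.** *Let $\psi\in V$ have infimum $0$. Then $C=\{\psi=0\}$ is nonempty, closed and convex. Moreover $q_C\in V$, and $q_C\le K\psi$ for some $K$.*

*Proof.* Let $F$ be the space of those $\phi\in V$ with $|\phi|\le K\psi$ for some $K$. We first show that $\operatorname{Lip}(\nabla\phi)$ is a norm on $F$.

A nonnegative function $\chi$ satisfies $\Gamma(\chi)\le2\operatorname{Lip}(\nabla\chi)\,\chi$. Suppose $\phi\in F$ is affine. Apply this inequality to $\psi$ and to $K\psi-\phi$ along a sequence on which $\psi\to0$. It gives $\nabla\phi=0$, and then $\phi=0$.

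Now consider

$$u_s(y)=sH_s\psi(y)=\min_x\{s\psi(x)+\tfrac12\|x-y\|^2\}.$$

We have $u_s\in V$ and $0\le u_s\le s\psi$, so $u_s\in F$. The function $u_s$ is convex by Lemma 11, and $u_s-\frac12\|\cdot\|^2$ is concave. Hence $\operatorname{Lip}(\nabla u_s)\le1$. The increasing family $(u_s)$ is thus bounded in $F$, and it converges to some $u\in F$ as $s\to\infty$.

For fixed $y$, the minimizers $x_s$ satisfy $s\psi(x_s)+\frac12\|x_s-y\|^2\le u(y)$. They have a cluster point, which lies in $C$. So $C$ is nonempty, it is convex by Lemma 11, and $q_C\le u$. Taking $x=p_C(y)$ in the minimum gives $u\le q_C$. Hence $q_C=u\in F$. ∎

**Lemma 13.** *Suppose $q_C\in V$. Write $p=p_C$ and $R_r(x)=p(x)+r(x-p(x))$. For $\phi\in V$, the functions*

$$\phi_0=\phi\circ p,\qquad\phi_1(x)=\nabla\phi(p(x))^\top(x-p(x))$$

*belong to $V$, and $|\phi-\phi_0-\phi_1|\le\operatorname{Lip}(\nabla\phi)\,q_C$. Moreover, $\phi-\phi_0$ lies in the range of the linear map $N=\Gamma(q_C,\cdot):V\to V$.*

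*Proof.* Since $p\circ R_r=p$ for $r\ge0$, the maps $R_{\exp\tau}$ form the flow of $\nabla q_C$. Therefore

$$\phi\circ R_{\exp\tau}=\exp(\tau N)\phi\in V.$$

As $r\downarrow0$, we have $\phi\circ R_r\to\phi_0$ and $(\phi\circ R_r-\phi_0)/r\to\phi_1$, so both limits lie in $V$. The bound is Taylor's inequality. Finally, $\phi-\exp(\tau N)\phi$ lies in the range of $N$, and we let $\tau\to-\infty$. ∎

Call $C\ne\mathbb R^d$ **primitive** if $q_C\in V$ and every $\phi\in V$ satisfying $|\phi|\le Kq_C$ for some $K$ is a multiple of $q_C$.

**Step 1: $V$ is spanned by its affine elements and the functions $q_C$ with $C$ primitive.**

The cone $V_+$ of nonnegative elements is closed and contains no line, so it is generated by its extreme rays. Let $\psi$ be extreme and non-constant. Extremality forces $\inf\psi=0$. By Lemma 12, $\psi$ dominates a positive multiple of $q_C\ne0$, where $C$ is its zero set. So $\psi$ is a multiple of $q_C$. If $|\phi|\le Kq_C$, the decomposition

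$$2Kq_C=(Kq_C+\phi)+(Kq_C-\phi)$$

shows that $\phi$ is a multiple of $q_C$. Thus $C$ is primitive.

It remains to show that every $\phi\in V$ is affine modulo $U=\operatorname{span}V_+$. Choose a basis of $U$ inside $V_+$, and let $C$ be the set where the sum of this basis is minimal. By Lemma 12, $C$ is nonempty and convex, and $q_C\in V$. Every element of $U$ is bounded on $C$.

This applies to $\Gamma(\phi)\in V_+$. So $\phi$ is Lipschitz on $C$, and $\phi_0=\phi\circ p_C$ is Lipschitz on $\mathbb R^d$. By Lemma 11, $\phi_0$ is affine. By polarization the range of $N$ lies in $U$, so $\phi-\phi_0\in U$.

**Step 2: a primitive set that is not affine splits off a distance block.**

Let $C$ be such a set. Translate so that $0\in C$, and let $L$ be the span of $C$. Write $x=y+z$ with $y\in L$ and $z\in L^\perp$, so that $p(x)=p(y)$. By Lemma 13 and primitivity, every $\phi\in V$ has the form

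$$\phi=\phi_0+\phi_1+\alpha q_C .\tag{6}$$

We show that $\chi=\phi_1$ is linear. We have $\chi\circ R_r=r\chi$, and differentiating at $r=0$ gives $\chi(x)=\nabla\chi(p(x))^\top(x-p(x))$. Since $\chi$ vanishes on $C$, which is the closure of its interior in $L$, the gradient of $\chi$ on $C$ lies in $L^\perp$. Therefore

$$\chi(y+z)=b(y)^\top z,\qquad b(y)=\nabla\chi(p(y))\in L^\perp .$$

For fixed $z$ and every $n\geq1$, we have $b(y)^\top z=\chi(y+nz)/n$. As a function of $y$, this has a gradient with Lipschitz constant at most $\operatorname{Lip}(\nabla\chi)/n$. So $b$ is affine, say $b(y)=By+w$, and

$$\Gamma(\chi)(y+z)=\|b(y)\|^2+\|B^\top z\|^2 .$$

Since $b=b\circ p$, the first term equals $\Gamma(\chi)\circ p$, which lies in $V$. Thus $\|B^\top z\|^2\in V$. This function is bounded by a multiple of $q_C$, because $q_C\ge\frac12\|z\|^2$. By primitivity it is a multiple of $q_C$. It vanishes on $L$, whereas $q_C$ does not, since $C\ne L$. Hence $B=0$, and $\phi_1=w^\top x$ with $w\in L^\perp$.

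By (6), we now have $V=V'+V''$. Here $V'=\{\phi\in V:\phi=\phi\circ p\}$, and $V''$ is the distance block of $C$ with $W=\{w\in L^\perp:w^\top x\in V\}$. Elements of $V'$ are invariant under the maps $R_r$ and under translations by $L^\perp$. So $V'$ and $V''$ are orthogonal.

Finally, $V'$ is closed under $\Gamma$. Let $\phi\in V'$ and $g=\Gamma(\phi)$. Since $p$ is 1-Lipschitz, $0\le g\le g\circ p$. Applying (6) to $g$ gives

$$g\circ R_r=g_0+rg_1+r^2\alpha q_C .$$

At each point the left side is bounded for $r\ge0$. So $g=g_0\in V'$.

**Step 3: induction.**

The space $V'$ contains the constants, satisfies (e), and has smaller dimension than $V$. By induction we may therefore assume that all primitive sets are affine. By Step 1, $V$ then consists of polynomials of degree at most two.

Let $J$ be the space of their Hessians, and let $W=\{w:w^\top x\in V\}$. If $\phi$ has Hessian $A$, then $\frac12\Gamma(\phi)$ has Hessian $A^2$, and $\Gamma(\phi,w^\top x)$ has gradient $Aw$. So $J$ is closed under squaring, and $JW\subset W$.

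The space $J$ contains every polynomial without constant term in one of its elements. It therefore contains $\Pi$, which is the projection onto the range of $\sum_jA_j^2$ for a basis $(A_j)$ of $J$. If $\phi$ has Hessian $\Pi$, then up to a constant $\frac12\Gamma(\phi)$ equals $\frac12\|\Pi(x-a)\|^2$ for some $a$. This function is $q_C$ for $C=a+\ker\Pi$.

For any $\phi\in V$ with Hessian $A$, Lemma 13 now gives

$$\tfrac12(x-a)^\top A(x-a)=\phi-\phi_0-\phi_1\in V .$$

So $V$ is a quadratic block. ∎

### A.4 Proof of Corollary 4

Part 1 is contained in Lemmas 11 and 12. Part 2 follows from the next lemma.

**Lemma 14.** *If $C$ is not affine, then $\Delta q_C$ is not almost everywhere equal to a continuous function.*

*Proof.* In the coordinates of Step 2, $q_C(y+z)=q_C(y)+\frac12\|z\|^2$. When $y$ is in the relative interior of $C$, we have $\Delta q_C=\dim L^\perp$. For almost every $y\notin C$, the Hessian is positive semidefinite and has the additional eigenvector $y-p(y)$ with eigenvalue $1$. There $\Delta q_C\ge\dim L^\perp+1$. Both open regions accumulate at any relative boundary point of $C$. ∎

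For part 3, let $E_0=\operatorname{ran}\Pi+W_0$ and $d_0=\dim E_0$. Then $\dim V_0-1\le d_0(d_0+3)/2$. By orthogonality of the blocks, the spaces $E_0,W_1,\dots,W_\ell$ are mutually orthogonal, and each $q_i$ with $i\geq1$ is invariant under translations by $E_0$.

Choose $x_i\notin C_i$ in the affine hull of $C_i$, and put $n_i=\nabla q_i(x_i)\ne0$. This vector is orthogonal to $E_0$ and to all the $W_j$. For $j\ne i$, the convex function $q_j$ is constant on the half-line $x_i+\mathbb R_+n_i$. Hence $n_i^\top\nabla q_j\le0$ everywhere, and in particular $n_i^\top n_j\le0$.

An $n$-dimensional space contains at most $2n$ nonzero vectors with pairwise nonpositive inner products. So $\ell\le2(d-d_0-\sum_{i\ge1}\dim W_i)$, and

$$k\le\frac{d_0(d_0+3)}2+2(d-d_0)=2d+\frac{d_0(d_0-1)}2\le\frac{d(d+3)}2 .$$

For $d\ge2$, equality forces $d_0=d$ and $\ell=0$, and then $V_0$ contains all polynomials of degree at most two. ∎

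### A.5 Proof of Proposition 5

**Positivity.** The function $\|\nabla q_i-\mu_i\|^2$ is a nonzero nonnegative element of $V$, so $\sigma_i>0$. Let $\kappa$ be an eigenvalue of $\Sigma$ on $\operatorname{ran}\Pi$, with spectral projection $F\in J$. For the same reason,

$$\kappa\operatorname{tr}F=\operatorname{tr}(F\Sigma)=\mathbb E\|F(X-a-\mu_0)\|^2>0 .$$

The same holds for the primed parameters. The algebra $J$ is stable under $(A,B)\mapsto ABA$, and under square roots and inverses of matrices that are positive definite on $\operatorname{ran}\Pi$. Hence $G\in J$. Also $G\Sigma G=\Sigma'$.

**Feasibility.** Write $T=\mathrm{id}+\sum_i\nabla\psi_i$ with $\psi_i\in V_i$, and put $T_i=\mathrm{id}+\nabla\psi_i$ and $r_i=\sigma_i'/\sigma_i$. For $i\ge1$ we have $p_{C_i}\circ T_i=p_{C_i}$, and

$$\nabla q_i\circ T_i-\mu_i'=r_i(\nabla q_i-\mu_i).$$

For $i=0$ we have

$$T_0(y)-a-\mu_0'=(I-\Pi+G)(y-a-\mu_0).$$

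We also have $JW_0\subset W_0$, and $\operatorname{tr}(GAG\,\Sigma)=\operatorname{tr}(A\Sigma')$ with $GAG\in J$ for every $A\in J$. So each $T_i$ gives the parameters of block $i$ their target values.

Let $\phi\in V_j$ with $j\ne i$. If $i\ge1$, then $\Gamma(\phi,q_i)=0$ gives $\phi=\phi\circ p_{C_i}$. If $i=0$, then $\phi$ is invariant under translations by $E_0$. In both cases $\phi\circ T_i=\phi$.

We also have $\nabla\phi(y)^\top(T_i(y)-y)=0$. For convex $\phi$, these two identities force $\nabla\phi\circ T_i=\nabla\phi$. Since $V_j$ is spanned by convex functions, the same holds for all $\phi\in V_j$. Thus $T$ is the composition of the $T_i$ in any order, and $m(T_\#Q)=t$.

**Optimality.** Let $q=\frac12\|\Pi(\cdot-a)\|^2+\sum_{i\ge1}q_i$. Orthogonality gives $\Gamma(q)=2q$, so the differential equation in Lemma 10 gives $H_sq=q/(1+s)$. Hence $q=\lim_{s\to\infty}sH_sq$, and $\frac12\|\cdot\|^2-q$ is convex.

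With $\psi=\sum_i\psi_i$, we have, up to an affine function,

$$\tfrac12\|x\|^2+\psi(x)=\big(\tfrac12\|x\|^2-q(x)\big)+\tfrac12(x-a)^\top G(x-a)+\sum_{i\ge1}r_iq_i(x).$$

Subtracting $\frac\kappa2\|x\|^2$ leaves a convex function when $\kappa$ is the minimum of $1$, the $r_i$ and the positive eigenvalues of $G$. So $\frac12\|\cdot\|^2+\psi$ is strongly convex.

Therefore $\phi=H_1\psi$ is finite and lies in $V$. It satisfies $\phi(x)\le\psi(y)+\frac12\|x-y\|^2$, with equality exactly when $x=y+\nabla\psi(y)=T(y)$. So $T(y)$ is the unique minimizer in (1), and Lemma 9 applies.

By orthogonality, the cost is $\sum_i\mathbb E\|\nabla\psi_i(X)\|^2$. The term $i\ge1$ equals $\|\mu_i'-\mu_i\|^2+(\sigma_i'-\sigma_i)^2$. The term $i=0$ equals $\|\mu_0'-\mu_0\|^2+\operatorname{tr}((G-\Pi)^2\Sigma)$. Expanding the trace gives the stated formula. ∎

### A.6 Proof of Theorem 6

**(i) ⇒ (ii).**

*Step 1: regularity.* For $t\ne t_0$ near $t_0$, let $\lambda_t$ be a subgradient of $\frac12c(Q,\cdot)$ at $t$. Since $Q_t$ has full support, Lemma 9 shows that $\frac12\|\cdot\|^2-\lambda_t^\top\Phi$ has subgradients on a dense set. So $\lambda_t^\top\Phi$ is semiconcave. The subgradient inequality gives

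$$\lambda_t^\top(t-t_0)\ge\tfrac12\mathcal W_2^2(Q_t,Q)>0 .$$

The convex cone of those $\lambda$ for which $\lambda^\top\Phi$ is semiconcave therefore lies in no closed half-space through the origin. It is all of $\mathbb R^k$, so every element of $V$ has a Lipschitz gradient.

*Step 2: expansion.* Fix $\phi\in V$. For small $s$, the point $T_{s\phi}(y)$ is the unique solution of $x=y+s\nabla\phi(x)$. By Lemma 9 and (i),

$$(T_{s\phi})_\#Q=Q_{t(s)},\qquad t(s)=\int\Phi\circ T_{s\phi}\,dQ .$$

Let $f$ be $C^1$, with a locally Lipschitz gradient and a polynomially bounded Hessian. At almost every point,

$$T_{s\phi}=\mathrm{id}+s\nabla\phi+s^2D^2\phi\,\nabla\phi+o(s^2).$$

Consequently,

$$f\circ T_{s\phi}=f+s\,\Gamma(f,\phi)+s^2\Big[\tfrac12\Gamma(\Gamma(f,\phi),\phi)+\tfrac14\Gamma(f,\Gamma(\phi))\Big]+o(s^2).$$

The remainder divided by $s^2$ is bounded by a fixed polynomial, so the expansion can be integrated against $Q$. Taking $f=\Phi_i$ shows that $t(s)$ has a second-order expansion. Hence

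$$v_{t(s)}=s\,\mathcal L\phi+s^2\,\mathcal B(\phi)+o(s^2)\quad\text{in }V,$$

where $\mathcal L$ is linear and $\mathcal B(\phi)\in V$.

Now compare coefficients in $\int f\circ T_{s\phi}\,dQ=\int f\exp(v_{t(s)})\,dQ$. The first order gives (2) for all these $f$. By mollification, (2) extends to every locally Lipschitz $f$ with polynomially bounded gradient. The second order gives

$$\int\Big[\tfrac12\Gamma(\Gamma(f,\phi),\phi)+\tfrac14\Gamma(f,\Gamma(\phi))\Big]dQ=\int f\Big[\tfrac12(\mathcal L\phi)^2+\mathcal B(\phi)\Big]dQ .$$

Applying (2) to $\Gamma(f,\phi)$ and then to $f\mathcal L\phi$, we find

$$\int\Gamma(\Gamma(f,\phi),\phi)\,dQ=\int\Gamma(f,\phi)\,\mathcal L\phi\,dQ=\int f\big[(\mathcal L\phi)^2-\Gamma(\mathcal L\phi,\phi)\big]dQ .$$

Therefore

$$\int\Gamma(f,\Gamma(\phi))\,dQ=\int f\big[2\Gamma(\mathcal L\phi,\phi)+4\mathcal B(\phi)\big]dQ .\tag{7}$$

*Step 3: closure.* By (2), $\mathcal L$ is symmetric on $V\subset L^2(Q)$, so it has a basis of eigenfunctions. Let $\mathcal L\phi=\alpha\phi$ and $\mathcal L\psi=\beta\psi$. Put $g=\Gamma(\phi,\psi)$, and let $h$ be the component of $g$ orthogonal to $V$ in $L^2(Q)$. We show that $h=0$.

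Subtract (7) for $\phi-\psi$ from (7) for $\phi+\psi$, and apply (2) to $g-h\in V$. We obtain $v\in V$, independent of $f$, such that

$$\int\Gamma(f,h)\,dQ=\int f\big[(\alpha+\beta)h+v\big]dQ .\tag{8}$$

For $f=v$, the left side is $\int h\,\mathcal Lv\,dQ=0$ and the right side is $\int v^2\,dQ$. So $v=0$.

Next take $f=\phi\psi$. The product rule gives

$$\Gamma(\phi\psi,h)=\Gamma(\psi h,\phi)+\Gamma(\phi h,\psi)-2gh .$$

By (2), the left side of (8) is then

$$(\alpha+\beta)\int\phi\psi h\,dQ-2\int h^2\,dQ .$$

The right side is $(\alpha+\beta)\int\phi\psi h\,dQ$. Hence $h=0$ almost surely, and by continuity everywhere. This proves (e), so $\Phi$ is reversible.

**(ii) ⇒ (i).** Let $\phi\in V$ be small, with $\operatorname{Lip}(\nabla\phi)\le1/2$. For $0\le r\le1$, the maps

$$X_r=(1-r)\,\mathrm{id}+rT_\phi=(\mathrm{id}-(1-r)\nabla\phi)\circ T_\phi$$

are uniformly bi-Lipschitz homeomorphisms. Put $w_r=-H_{1-r}(-\phi)$, with $w_1=\phi$. By Lemma 10, this is a continuous path in $V$. The optimizer that defines $w_r$ at $X_r(y)$ is $T_\phi(y)$, so

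$$\nabla w_r(X_r(y))=\nabla\phi(T_\phi(y))=\partial_rX_r(y).$$

Since $V$ is closed under $\Gamma$, the linear equation

$$\dot u_r=\mathcal Lw_r-\Gamma(u_r,w_r),\qquad u_0=0,$$

has a solution in $V$.

For $f\in C_c^\infty$, set $f_r=f\circ X_1\circ X_r^{-1}$. This function is Lipschitz in $(r,x)$ and compactly supported, and $\partial_rf_r=-\Gamma(f_r,w_r)$ almost everywhere. By (2), extended by mollification, for almost every $r$ we have

$$\frac d{dr}\int f_r\exp(u_r)\,dQ=\int\Big[f_r\exp(u_r)\,\mathcal Lw_r-\Gamma\big(f_r\exp(u_r),w_r\big)\Big]dQ=0 .$$

Comparing $r=0$ with $r=1$ gives $(T_\phi)_\#Q=\exp(u_1)Q$. This stress is therefore $Q_t$, where $t$ is its moment vector.

It remains to see that these $t$ cover a neighborhood of $t_0$. For $\phi=\lambda^\top\Phi$, the vector $t$ is continuous in $\lambda$ and equals $t_0+\Lambda(Q)\lambda+O(\|\lambda\|^2)$. The matrix $\Lambda(Q)$ of Remark 3 is positive definite, because $Q$ has full support. Brouwer's fixed point theorem gives the claim. ∎

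### A.7 Proof of Corollary 7

Put $U=-\log\rho$. For reversible $\Phi$, integration by parts shows that (2) is equivalent to

$$\mathcal L\phi=\Gamma(U,\phi)-\Delta\phi\quad\text{almost everywhere.}$$

This makes $\Delta\phi$ almost everywhere equal to a continuous function, so Lemma 14 excludes distance blocks. For a quadratic block, $\Delta\phi$ is constant, and (2) reduces to $\Gamma(U,V)\subset V$.

Suppose this inclusion holds, and translate so that $a=0$. Write $x=z+x'$ with $z=\Pi x$, and put $W'=W_0\cap\ker\Pi$. The function $z^\top\nabla U=\Gamma(U,\frac12\|\Pi x\|^2)$ lies in $V$ and vanishes when $z=0$. It therefore equals $\frac12z^\top Az+w^\top z$ for some $A\in J$ and $w\in\Pi W_0$. Integrating along rays in $z$ gives

$$U(x)=U(x')+\tfrac14z^\top Az+w^\top z .$$

For $w'\in W'$, the derivative $w'^\top\nabla U$ lies in $V$ and does not depend on $z$. So it is an affine function of the $W'$-component of $x$. Thus $U(x')$ is the sum of a quadratic polynomial in that component and a function of the component in $E_0^\perp$. This is the stated form of $\rho$.

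Conversely, suppose $\rho$ has this form, and let $\phi\in V$ have gradient $A(x-a)+w$. Since $SA=0$ and $\nabla\phi$ takes values in $E_0$,

$$\Gamma(U,\phi)=\Gamma(v,\phi)+(Sw)^\top x\in V .$$

So (2) holds, and Theorem 6 gives (i). ∎
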